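# Hybrid Compressed Sensing with k + O(√(k log k)) Samples and Nearly Linear Arithmetic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the exact recovery of an arbitrary fixed $k$-sparse signal $x\in\mathbb R^n$ from noiseless, non-adaptive linear samples. Hybrid Compressed Sensing (HCS) needs about $3k\sqrt[3]{n/2k}$ real samples for this task, and later linear-time solvers need $(2+\varepsilon)k$. For all $k$ above an absolute constant and all $n\ge k$, we construct a random sparse-dense matrix with $k+O(\sqrt{k\log k})$ rows, together with a solver that recovers $x$ with probability at least $1-3/k$ in $O(k(\log\log k)^2)$ operations. At least $k$ rows are necessary. More generally, for $C\sqrt{\ln k/k}\le\varepsilon\le1/16$, we show that $(1+\varepsilon)k$ samples and $O(k(\log\log\frac1\varepsilon)^2)$ operations suffice, with failure probability $O(1/k)$. Nothing is assumed about the signs or magnitudes of the non-zero coefficients. Operations are counted in exact real arithmetic with unit-cost rounding and table look-up. The matrix entries are large integers, and we claim no robustness to noise.

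**Index Terms**—Compressed sensing, hybrid projections, exact recovery, sublinear-time decoding

## I. INTRODUCTION

Compressed sensing asks for a signal with few non-zero coefficients to be reconstructed from few linear samples:
$$x\in\mathbb R^n,\qquad \|x\|_0\le k,\qquad y=Px\in\mathbb R^m. \tag{1}$$
Here $x$ is arbitrary but fixed, $P$ is random, and the solver must return $x$ exactly with high probability. The two costs are the number $m$ of real samples and the number of operations of the solver.

Abdolhosseini Moghadam and Radha [1] combined a sparse sub-matrix, which partitions the coefficients, with a dense one, which resolves the collisions. Their HCS scheme has $m\approx3k\sqrt[3]{n/2k}$ and finishes by solving a dense linear system. Peeling solvers later reduced both costs to $O(k)$ [2]. The best sample count we know for such solvers is $2(1+\varepsilon)k$, with $O(k)$ operations for fixed $\varepsilon$ [3, Theorem 1]. The factor two also appears in Prony's method [4]: each coefficient is charged once for its value and once for its location.

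Slower solvers can avoid this factor. Algebraic list decoding goes below $2k$ samples in polynomial time [5]. Spatial coupling reaches $k+o(n)$ samples for signals of linear sparsity with independent entries of known distribution [6]. Fast sketches of nearly optimal size are known for *discrete* signals, namely bounded integer vectors [7] and binary vectors [8]. They do not cover real amplitudes.

In this paper we obtain $k+O(\sqrt{k\log k})$ samples for arbitrary real amplitudes, at $O((\log\log k)^2)$ exact operations per coefficient (Theorem 1). A relative overhead $\varepsilon\ge C\sqrt{\ln k/k}$ costs $O((\log\log\frac1\varepsilon)^2)$ operations per coefficient (Theorem 2). For comparison, the peeling-based multiset sketches formalized in [7, Theorem 2] need $\Omega(\log\frac1\varepsilon)$ operations per element to use $(1+\varepsilon)k$ cells.

Several ingredients are borrowed.

- Computing syndromes of subsets and compressing them level by level is the principle of generalized concatenated and integrated interleaved codes [9]. The closest construction is the binary sketch of Liu, Xu, Yang and Zhou [8]. It also predicts each level from the earlier ones, and it counts rows by summing the tail probabilities of the loads.
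- Li and Zhang [10] use heavy-tailed projections so that one coefficient dominates a sample. Our random exponents resemble those of the isolation lemma [11].
- Reading a dominant node from consecutive power sums, and then removing it, is Bernoulli's classical method with deflation.

The main new step is Lemma 2. It shows that a dense level needs rows only for its unknown *real values*, plus two, however many unknown *locations* it also carries. Subsets of polylogarithmic load therefore suffice, and no spare sample is spent on each subset.

Section II describes the matrix and the solver, and Section III analyzes them. Section IV compares the bounds with earlier ones, and Section V concludes. Proofs are in the Appendix.

## II. MULTILEVEL SPARSE-DENSE PROJECTIONS

We take $x$ itself to be sparse. For a signal that is sparse in a basis $\psi$, one samples with $P\psi^{-1}$. We write $[n]=\{1,\dots,n\}$, and $F[p]$ is the coefficient of $z^p$ in a power series $F$. A family of reals is *$K$-separated* if any two of its non-zero members differ in magnitude by a factor of at least $K$. Throughout, $k_0\le k\le n$, where $k_0$ is a sufficiently large absolute constant. All implied constants are absolute.

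An *operation* is an exact arithmetic operation, a two-way comparison, a table access, or the rounding of a number in $[0,n+1]$ to the nearest integer. The $O(n)$ random numbers defining $P$, the roots of unity for the FFT and a scratch array are prepared in advance. The solver outputs a list of index-value pairs. We use two standard facts [12], [13].

- **(F1)** Multiplying polynomials of degree $O(T)$, or dividing modulo $z^T$ by a series with constant term one, takes $O(T\log T)$ operations.
- **(F2)** Given distinct nodes $\xi_1,\dots,\xi_T$, each of the following takes $O(T\log^2T)$ operations: evaluating a polynomial of degree $O(T)$ at the nodes; computing the first $O(T)$ power sums $\sum_tv_t\xi_t^p$; and recovering $v$ from the sums with $0\le p<T$.

### A. Projection Matrices

Set
$$B=\lfloor k/\ln^7k\rfloor,\quad \lambda=k/B,\quad \Delta=3\sqrt{\lambda\ln k},\quad J_0=\lfloor\lambda-\Delta\rfloor,\quad J=\lceil\lambda+\Delta\rceil,$$
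and let $K=32n^{2k+2}$ and $G=8n^{k+2}$. For $k\ge k_0$ we have $\ln^7k\le\lambda\le2\ln^7k$, $J_0\ge1$ and $J<k$.

For each $i\in[n]$, draw $h(i)\in[B]$ and $e_i\in[k^3]$ uniformly, all independently. The subsets $M_b=h^{-1}(b)$ partition $[n]$. Define
$$w_i=K^{e_i},\qquad u_i=w_ix_i,\qquad \mu_{b,j}=\sum_{i\in M_b}u_i\,i^j .$$
We call $j$ the *level* of the moment $\mu_{b,j}$.

The **sparse sub-matrix** measures $\mu_{b,j}$ for all $b\in[B]$ and $0\le j<J_0$.

The **dense sub-matrix** compresses the remaining levels. Let $Z$ be binomial with parameters $k$ and $1/B$, let $q_j=\Pr(Z>j)$, and put
$$r_j=\min\Big\{B,\ \Big\lceil Bq_j+2\sqrt{Bq_j(1-q_j)\ln k}+2\ln k\Big\rceil\Big\}.$$
The dense samples are
$$\nu_{j,p}=\sum_{b=1}^Bb^p\mu_{b,j},\qquad J_0\le j\le J,\quad 0\le p\le r_j+1. \tag{2}$$
Every non-zero entry of $P$ has the form $w_i\,i^jh(i)^p$, which is an integer of $O(k^4\log n)$ bits.

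### B. Solver

Let $\ell_b$ be the number of non-zero coefficients in $M_b$. List their indices as $a_{b,1},\dots,a_{b,\ell_b}$ in order of decreasing $|u_i|$, and put $a_{b,t}=0$ for $t>\ell_b$. Define
$$Q_{b,t}(X)=\prod_{s=1}^t(X-a_{b,s}),\qquad \rho_{b,t}=\sum_{i\in M_b}u_iQ_{b,t}(i).$$
Thus the *residual* $\rho_{b,t}$ receives no contribution from the $t$ largest weighted coefficients of the subset.

**Proposition 1.** *Suppose that $u$ is $K$-separated. Then $\rho_{b,t}\ne0$ if and only if $t<\ell_b$. The family of all residuals, over all $b$ and $t$, is $G$-separated, and $|\rho_{b,t+1}|\le|\rho_{b,t}|/G$.*

For $j\ge1$, define the *prediction*
$$\pi_{b,j}=\sum_{i\in M_b}u_i\big(i^j-iQ_{b,j-1}(i)\big).$$
The polynomial in parentheses has degree less than $j$. Hence $\pi_{b,j}$ is determined by the moments and indices of the earlier levels. Since $XQ_{b,j-1}=a_{b,j}Q_{b,j-1}+Q_{b,j}$, we have
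$$\mu_{b,j}-\pi_{b,j}=a_{b,j}\,\rho_{b,j-1}+\rho_{b,j}. \tag{3}$$
The prediction error is therefore an integer multiple of a known number, plus a much smaller real number. The latter is non-zero only when $\ell_b>j$.

The solver starts from $\rho_{b,0}=\mu_{b,0}$. For $j=1,\dots,J$ it computes all the $\pi_{b,j}$ and then performs one of two steps.

1. *Sparse level, $j<J_0$.* The left side of (3) is known. If $\rho_{b,j-1}=0$, set $a_{b,j}=\rho_{b,j}=0$. Otherwise round $(\mu_{b,j}-\pi_{b,j})/\rho_{b,j-1}$ to get $a_{b,j}$, and get $\rho_{b,j}$ from (3).
2. *Dense level, $j\ge J_0$.* Subtract $\sum_bb^p\pi_{b,j}$ from each $\nu_{j,p}$. Recover all $a_{b,j}$ and $\rho_{b,j}$ by Lemma 2 below, and get $\mu_{b,j}$ from (3).

Finally, it takes the non-zero $a_{b,j}$ as the support in $M_b$, recovers the corresponding $u_i$ from the moments by (F2), and outputs $x_i=u_i/w_i$. It returns zero if it would perform an illegal operation, exceed the operation bound proved below, or output more than $k$ entries.

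## III. ANALYSIS OF THE SOLVER

The first two lemmas bound the work within one subset and within one dense level. The third controls the random choices and counts the rows.

**Lemma 1.** *For each $b$, the predictions $\pi_{b,1},\dots,\pi_{b,J}$ can be generated in $O(J\log^2J)$ operations in total. The computation of $\pi_{b,j}$ uses only the moments, indices and residuals of levels below $j$.*

**Lemma 2.** *Let $r\le B$, and let $c_b=\alpha_b\sigma_b+\tau_b$ for $b\in[B]$. Assume that:*

- *the $2B$ numbers $\sigma_b,\tau_b$ are $G$-separated;*
- *if $\sigma_b=0$ then $\alpha_b=\tau_b=0$, and otherwise $\alpha_b\in[n]$ and $|\tau_b|<|\sigma_b|$;*
- *at most $r$ of the $\tau_b$ are non-zero.*

*Given all $\sigma_b$ and the sums $g_p=\sum_bb^pc_b$ for $0\le p\le r+1$, one can compute all $\alpha_b$ and $\tau_b$ in $O(B\log^3B)$ operations.*

The vector $c$ need not be sparse. All $B$ of its entries may be non-zero even when $r=0$.

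**Lemma 3.** *The matrix $P$ has $k+O(\sqrt{k\log k})$ rows. For each fixed $x$ with $\|x\|_0\le k$, the following hold together with probability at least $1-3/k$:*

*(a) $u$ is $K$-separated;*

*(b) $\ell_b\le J$ for every $b$;*

*(c) $\#\{b:\ell_b>j\}\le r_j$ for every $J_0\le j\le J$.*

These lemmas give the main result.

**Theorem 1.** *Let $k_0\le k\le n$. The matrix of Section II has*
$$m=k+O(\sqrt{k\log k})$$
*rows, and its entries are integers of $O(k^4\log n)$ bits. For every fixed $x\in\mathbb R^n$ with $\|x\|_0\le k$, the solver recovers $x$ exactly from $Px$ with probability at least $1-3/k$. It uses $O(k(\log\log k)^2)$ operations in the model of Section II.*

With more samples, the work per coefficient no longer depends on $k$.

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $k_0\le k\le n$ and $C\sqrt{\ln k/k}\le\varepsilon\le1/16$. There are a random matrix with at most $(1+\varepsilon)k$ rows and a solver that recover every fixed $x\in\mathbb R^n$ with $\|x\|_0\le k$ exactly, with probability $1-O(1/k)$. The solver uses $O(k(\log\log\frac1\varepsilon)^2)$ operations in the same model. The matrix entries are integers of $\varepsilon^{-O(1)}\log n$ bits.*

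The leading term $k$ cannot be reduced. If $m<k$, the first $k$ columns of $P$ have a non-zero kernel vector, and a solver is correct on at most one point of each line parallel to it. A Gaussian signal on these coordinates is then recovered with probability zero. By averaging, the same holds for some fixed signal.

Rounding can be replaced by binary search, as in the phase search of [1]. The cost is then optimal over a wide range of sparsities. Call a solver *comparison-based* if the indices it outputs depend on the samples only through the outcomes of its comparisons.

**Corollary 1.** *The matrix of Theorem 1 has a comparison-based solver without rounding that uses $O(k\log(n/k)+k(\log\log k)^2)$ operations and fails with probability $O(1/k)$ on each fixed $k$-sparse signal. For any distribution of matrices, a comparison-based solver that recovers each $k$-sparse signal with probability at least $1/2$ needs at least $k\log_2(n/k)-1$ comparisons in the worst case. The bounds match up to a constant factor when $\ln(n/k)\ge(\ln\ln k)^2$.*

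## IV. COMPARISON OF RESULTS

Our bounds are asymptotic, and we report no simulations. The table lists guarantees for a fixed signal with arbitrary real amplitudes.

| Scheme | Samples | Solver operations |
|---|---|---|
| HCS [1] | $\approx3k\sqrt[3]{n/2k}$ | a dense system of up to $m$ equations |
| SHO-FA [2] | $O(k)$ | $O(k)$ |
| Sparse-graph codes [3] | $2(1+\varepsilon)k$ | $O(k)$ for fixed $\varepsilon$ |
| Theorem 2 | $(1+\varepsilon)k$ | $O(k(\log\log\frac1\varepsilon)^2)$ |
| Theorem 1 | $k+O(\sqrt{k\log k})$ | $O(k(\log\log k)^2)$ |

For fixed $\varepsilon$, Theorem 2 halves the sample count of [3]. It keeps the same orders of running time and failure probability, and its entries have $O(\log n)$ bits. On the other hand, [2] and [3] have variants that tolerate noise, whereas our solver relies on exact cancellation. Our operation counts are not bit complexities, and our constants are far from practical.

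## V. CONCLUSION

In exact arithmetic, a hybrid projection can recover a fixed sparse real signal with high probability from $1+o(1)$ samples per non-zero coefficient. The work per coefficient is $O((\log\log\frac1\varepsilon)^2)$ for a relative overhead $\varepsilon$, down to $\varepsilon$ of order $\sqrt{\log k/k}$. We have not determined whether $k+o(k)$ samples and $O(k)$ operations can be achieved together.

## VI. APPENDIX

**Proof of Proposition 1.** Fix $b$ and drop it from the notation. If $t\ge\ell$, then $Q_t$ vanishes on the support in $M_b$, so $\rho_t=0$. If $t<\ell$, then
$$\rho_t=\sum_{s=t+1}^{\ell}u_{a_s}Q_t(a_s),\qquad 1\le|Q_t(a_s)|\le n^k.$$
By separation, the terms with $s>t+1$ have total magnitude at most $2n^k|u_{a_{t+1}}|/K\le|u_{a_{t+1}}|/2$. Hence
$$\tfrac12|u_{a_{t+1}}|\le|\rho_t|\le2n^k|u_{a_{t+1}}|.$$
Distinct pairs $(b,t)$ with $t<\ell_b$ correspond to distinct coefficients of $u$. Their residuals are therefore ordered like these coefficients, and are separated by a factor of at least $K/(4n^k)=G$. ■

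Lemmas 1 and 2 share the following routine. It is the divide-and-conquer scheme of fast Euclidean algorithms [12], in the form we need.

**Lemma 4.** *Let $v_0,\dots,v_T$ be vectors of at most three power series, related by*
$$z(1-\beta_tz)\,v_t=R_t\,v_{t-1},$$
*where $\beta_t\in\mathbb R$ and $R_t$ is a matrix of polynomials of degree at most two. Suppose that $(R_t,\beta_t)$ is supplied only after $v_{t-1}\bmod z^2$ has been reported. Given $v_0\bmod z^{T+1}$, all $T$ reports can be made in $O(T\log^2T)$ operations.*

*Proof.* A call covering the $L$ steps after time $t$ receives $v_t\bmod z^{L+1}$. It makes their reports and returns
$$R=R_{t+L}\cdots R_{t+1},\qquad D=\prod_{s=t+1}^{t+L}(1-\beta_sz).$$
For $L=1$, it reports its input and returns the data supplied.

For $L>1$, put $L_1=\lceil L/2\rceil$ and call the routine on the first $L_1$ steps, obtaining $R',D'$. Then $v_{t+L_1}=R'v_t/(z^{L_1}D')$. This determines $v_{t+L_1}$ modulo $z^{L-L_1+1}$, which is the input needed for the remaining steps. After the second call, multiply the two outputs.

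All degrees are $O(L)$, so by (F1) the work outside the two calls is $O(L\log L)$. Summing over the recursion gives the bound. ■

**Proof of Lemma 1.** Drop the subscript $b$, and define
$$S_t=\sum_{p\ge0}\mu_{t+p}z^p,\qquad F_t=\sum_{p\ge0}z^p\sum_{i\in M_b}u_i\,i^pQ_t(i).$$
Comparing coefficients gives
$$S_{j-1}=\mu_{j-1}+zS_j,\qquad (1-a_jz)F_{j-1}=\rho_{j-1}+zF_j. \tag{4}$$
Put $A_0=0$ and $W_0=1$, and let
$$W_j=\frac{W_{j-1}}{1-a_jz},\qquad A_j=\frac{A_{j-1}+\rho_{j-1}W_j-\mu_{j-1}}{z}. \tag{5}$$

We claim that $S_t=A_t+W_tF_t$. This holds for $t=0$. If it holds for $t=j-1$, then (4) gives
$$\mu_{j-1}+zS_j=A_{j-1}+W_j(\rho_{j-1}+zF_j).$$
So the division by $z$ in (5) is exact, and the claim holds for $t=j$.

Now take the coefficient of $z$ in the claim for $t=j-1$. We have $W_{j-1}[0]=1$, $F_{j-1}[0]=\rho_{j-1}$ and $F_{j-1}[1]=\mu_j-\pi_j$. It follows that
$$\pi_j=A_{j-1}[1]+\rho_{j-1}W_{j-1}[1]. \tag{6}$$

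By (5), the vectors $v_j=(A_j,W_j,1)^T$ satisfy the relation of Lemma 4 with $\beta_j=a_j$ and
$$R_j=\begin{pmatrix}1-a_jz&\rho_{j-1}&-\mu_{j-1}(1-a_jz)\\0&z&0\\0&0&z(1-a_jz)\end{pmatrix}.$$
By (6), the $j$-th report yields $\pi_j$ before $a_j$ is required. Apply Lemma 4 with $T=J$. ■

**Proof of Lemma 2.** Call each non-zero $\alpha_b\sigma_b$ a *first term* at $b$, and each non-zero $\tau_b$ a *second term* at $b$. Since $1\le\alpha_b\le n$ in a first term, the terms are $(G/n)$-separated. They are ordered by magnitude in the same way as the underlying numbers $\sigma_b,\tau_b$. In particular, the first term at $b$ is larger than the second. We process all terms in decreasing order of magnitude.

*The invariant.* Let $Q$ be the product of the factors $X-b$ over the second terms already processed, and let $d=\deg Q\le r$. We maintain a series $F$ such that
$$F[p]=\sum_{\theta\text{ unprocessed}}\theta\,Q(b_\theta)\,b_\theta^{\,p}\qquad(0\le p\le r+1-d), \tag{7}$$
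where $b_\theta$ is the position of the term $\theta$. Initially $Q=1$ and $F=\sum_{p=0}^{r+1}g_pz^p$. Since $d\le r$, equation (7) always covers $p=0$ and $p=1$.

*Finding the next position.* At a root of $Q$, both terms have been processed. Hence $1\le|Q(b_\theta)|\le n^k$ for every unprocessed term, because $d\le B\le k\le n$.

Let $\theta$ be the largest unprocessed term, let $b$ be its position, and put $v=\theta Q(b)$. The other summands of $F[0]$ have total magnitude at most
$$n^k\cdot\frac{2n}{G}\,|\theta|\le\frac{|v|}{4n}.$$
Thus $|F[0]|\ge3|v|/4$ and $|F[1]-bF[0]|\le|v|/4$, and we obtain
$$\Big|\frac{F[0]}{v}-1\Big|\le\frac1{4n},\qquad\Big|\frac{F[1]}{F[0]}-b\Big|\le\frac13. \tag{8}$$
So $F[0]=0$ exactly when no term remains, and in that case we stop. Otherwise we find $b$ by rounding. There are two cases.

*Case 1: $b$ has not been visited.* Then $\theta=\alpha_b\sigma_b$. By (8), the quotient $F[0]/(\sigma_bQ(b))$ is within $1/4$ of $\alpha_b$, so rounding gives $\alpha_b$. The term is now known exactly, and we set
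$$F\leftarrow F-\frac{\alpha_b\sigma_bQ(b)}{1-bz}.$$
This preserves (7) *without shortening its range of validity*.

*Case 2: $b$ has been visited.* Then $\theta=\tau_b$. We record $b$ and set
$$F\leftarrow\frac{(1-bz)F-F[0]}{z},\qquad Q\leftarrow(X-b)Q.$$
The new $p$-th coefficient is $F[p+1]-bF[p]$. Each summand of (7) is thus multiplied by $b_\theta-b$, which removes $\tau_b$. The range of validity shrinks by one and $d$ grows by one, so (7) is preserved.

After at most $2B$ steps we know every $\alpha_b$ and the support of $\tau$. The numbers $g_p-\sum_bb^p\alpha_b\sigma_b$ are the power sums of $\tau$. So (F2) gives $\tau$ in $O(B\log^2B)$ operations.

*Cost of the steps.* Both updates have the form of Lemma 4 for the vector $(F,1)^T$. With $\gamma=\alpha_b\sigma_bQ(b)$, the pairs $(R,\beta)$ in Cases 1 and 2 are
$$\left(\begin{pmatrix}z(1-bz)&-\gamma z\\0&z(1-bz)\end{pmatrix},\,b\right),\qquad\left(\begin{pmatrix}1-bz&-F[0]\\0&z\end{pmatrix},\,0\right).$$
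We run that routine with $T=2B+1$ and stop when it reports $F[0]=0$.

It remains to supply $Q(b)$ in Case 1. First visits occur in decreasing order of $|\sigma_b|$, which we find beforehand by sorting. Give each call covering $L$ steps the values of the current $Q$ at the next $L$ unvisited positions of this list, or at all of them if fewer remain. Let the call also return the product of the factors it adjoins to $Q$.

The first half of a call visits at most $L_1$ new positions. The positions needed by the second half are therefore among the $L$ given ones. We update their values by evaluating the product returned by the first half, which costs $O(L\log^2L)$ by (F2). Summing over the recursion gives $O(B\log^3B)$. ■

**Proof of Lemma 3.** We use the standard inequalities of Chernoff and Bernstein [14].

(a) Take two support indices $i\ne i'$. They violate separation only if $\big|e_i-e_{i'}+\log_K|x_i/x_{i'}|\big|<1$. Given $e_{i'}$, at most two values of $e_i$ satisfy this. So (a) fails with probability at most $\binom k2\cdot2/k^3<1/k$.

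For (b) and (c), enlarge the support to exactly $k$ indices. This can only increase the loads, and each load is now distributed as $Z$.

(b) Since $\Delta\le\lambda$, we have $\Pr(Z>\lambda+\Delta)\le e^{-\Delta^2/(3\lambda)}=k^{-3}$. So (b) fails with probability at most $k^{-2}$.

(c) Bin loads are negatively associated [15]. In particular, $E\prod_bf(\ell_b)\le\prod_bEf(\ell_b)$ for every non-negative non-decreasing $f$. At positive arguments, the moment generating function of $N_j=\#\{b:\ell_b>j\}$ is thus at most that of a binomial variable with parameters $B$ and $q_j$. Bernstein's upper-tail bound therefore applies:
$$\Pr\Big(N_j>Bq_j+\sqrt{2Bq_j(1-q_j)t}+\tfrac23t\Big)\le e^{-t}.$$
Taking $t=2\ln k$ and noting that $N_j\le B$, we get $\Pr(N_j>r_j)\le k^{-2}$. There are at most $k$ levels, so (c) fails with probability at most $1/k$.

*The number of rows.* We have $m=BJ_0+\sum_{j=J_0}^J(r_j+2)$ and $\sum_{j\ge0}Bq_j=B\,EZ=k$. Hence
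$$m\le k+B\sum_{j<J_0}(1-q_j)+2\sqrt{B\ln k}\sum_{j=J_0}^J\sqrt{q_j(1-q_j)}+(2\Delta+3)(2\ln k+3).$$
For $j<J_0$ we have $1-q_j\le e^{-\Delta^2/(2\lambda)}=k^{-9/2}$. Since $BJ_0\le k$, the second term is at most one.

Next, $E(Z-\lambda)^4\le3\lambda^2+\lambda\le4\lambda^2$, so Markov's inequality gives
$$\sqrt{q_j(1-q_j)}\le\min\{1,\ 2\lambda/(j-\lambda)^2\}.$$
These bounds sum to $O(\sqrt\lambda)$. The third term is thus $O(\sqrt{B\lambda\ln k})=O(\sqrt{k\ln k})$. The last term is $O(\ln^5k)$. ■

**Proof of Theorem 1.** Assume (a)–(c) of Lemma 3. We show by induction on $j$ that the solver obtains the true $a_{b,j}$, $\rho_{b,j}$ and $\mu_{b,j}$.

At a sparse level, (3) and Proposition 1 show that each rounded quotient is within $1/G$ of $a_{b,j}$. If instead $\rho_{b,j-1}=0$, then $\ell_b<j$, so $a_{b,j}=\rho_{b,j}=0$.

At a dense level, apply Lemma 2 with
$$\sigma_b=\rho_{b,j-1},\qquad\alpha_b=a_{b,j},\qquad\tau_b=\rho_{b,j},\qquad r=r_j.$$
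The sums $g_p$ are available by (2) and (3). Proposition 1 gives the first two hypotheses. It also shows that $\tau_b\neq0$ exactly when $\ell_b>j$, so (c) gives the third.

By (b), every support index has been found after level $J$. The final step therefore returns $x$.

We run the $B$ predictors of Lemma 1 side by side, pausing each one until its next input is available. The predictors, the sparse levels and the final step cost
$$O(BJ\log^2J)=O(k(\log\log k)^2).$$
There are $O(\Delta)$ dense levels, and each costs $O(B\log^3B)$ by (F2) and Lemma 2. Since $\Delta B=3k\sqrt{\ln k/\lambda}\le3k/\ln^3k$, their total cost is $O(k)$. ■

Theorem 2 uses a small auxiliary sketch to correct leftover errors, as in [7], [8]. The sketch below is a variant of those in [2], [16], and we include its proof for completeness.

**Lemma 5.** *For each $s\ge1$ there is a random integer matrix with $48s$ rows, twelve non-zero entries per column, and entries at most $\max\{n,s^3\}$. From its samples, any fixed $v\in\mathbb R^n$ with $\|v\|_0\le s$ is recovered in $O(s)$ operations with probability $1-O(s^{-2})$.*

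*Proof.* Hash $[n]$ independently into four tables of $4s$ cells each, and draw independent uniform $\chi_i\in[s^3]$. Each cell stores $(y_0,y_1,y_2)=\sum_iv_i(1,i,\chi_i)$, where the sum is over its indices.

Test every cell, and accept it if $y_0\ne0$, $i=y_1/y_0\in[n]$ and $y_2=\chi_iy_0$. On acceptance, output $(i,y_0)$, subtract this entry from its four cells, and test those cells again. Stop after at most $s$ acceptances.

Consider the ideal process that accepts exactly the cells with one remaining non-zero coefficient. It is independent of $\chi$ and makes at most $20s$ tests. Empty cells fail the actual test, and cells with one non-zero pass it. A cell with at least two non-zeros passes with probability at most $s^{-3}$, because the last equation then involves some $\chi_{i'}$, $i'\neq i$, with a non-zero coefficient. The two processes thus agree except with probability $20s^{-2}$.

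If the ideal process stalls, some $t\ge2$ support indices occupy at most $t'=\lfloor t/2\rfloor$ cells in every table. For a given set and a given table, this has probability at most
$$\binom{4s}{t'}\Big(\frac{t'}{4s}\Big)^t\le\Big(\frac{et}{8s}\Big)^{t/2}.$$
The probability of stalling is therefore at most
$$\sum_{t=2}^s\Big(\frac{es}t\Big)^t\Big(\frac{et}{8s}\Big)^{2t}\le\sum_{t=2}^s\Big(\frac t{3s}\Big)^t\le\frac1{s^2}\sum_{t\ge2}t^23^{-t}=O(s^{-2}).\qquad■$$

**Proof of Theorem 2.** It suffices to obtain $(1+O(\varepsilon))k$ rows whenever $\sqrt{\ln k/k}\le\varepsilon\le\min\{1/16,k_0^{-1/4}\}$. The theorem then follows by replacing $\varepsilon$ with $\varepsilon/C$.

If $\varepsilon\le k^{-1/20}$, Theorem 1 already has all the required properties, since $k\le\varepsilon^{-20}$. Otherwise put
$$\kappa=\lceil\varepsilon^{-4}\rceil,\qquad\kappa'=\lceil(1+\varepsilon)\kappa\rceil,\qquad H=\lceil k/\kappa\rceil.$$
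Then $k_0\le\kappa'\le2\varepsilon^{-4}\le\varepsilon k$ and $\kappa'H\le4k$.

Assign the indices independently and uniformly to $H$ blocks. Sample the restriction of $x$ to each block with an independent matrix from Theorem 1 for sparsity $\kappa'$. The number of rows is
$$H\big(\kappa'+O(\sqrt{\kappa'\log\kappa'})\big)=(1+O(\varepsilon))k,$$
and the entries have $O(\varepsilon^{-16}\log n)$ bits. Decoding all blocks takes $O(k(\log\log\frac1\varepsilon)^2)$ operations. Let $\hat x$ be the sum of the outputs. Each output has at most $\kappa'$ entries, even when it is wrong.

Call a block *overloaded* if it contains more than $\kappa'$ support indices. Let $Y$ count the support indices in overloaded blocks. The number of other support indices sharing a block with a given one has mean and variance at most $\kappa$. Chebyshev's inequality thus gives
$$EY\le k\kappa/(\varepsilon\kappa)^2\le\varepsilon^2k.$$
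Moving one index changes $Y$ by at most $\kappa'+1\le3\varepsilon^{-4}$. By the bounded differences inequality [14],
$$\Pr(Y>2\varepsilon k)\le\exp(-\tfrac29\varepsilon^{10}k)\le\exp(-\tfrac29\sqrt k).$$

Given the assignment, the blocks that are not overloaded fail independently, each with probability at most $3/\kappa'\le\varepsilon$. By Hoeffding's inequality, more than $2\varepsilon H$ of them fail with probability at most $\exp(-2\varepsilon^2H)\le\exp(-\sqrt k)$. Outside these two events,
$$\|x-\hat x\|_0\le2Y+2\kappa'\cdot2\varepsilon H\le20\varepsilon k.$$

Append an independent matrix from Lemma 5 with $s=\lceil20\varepsilon k\rceil\ge\sqrt k$. This adds $O(\varepsilon k)$ rows. Subtracting the contribution of $\hat x$ from these samples takes $O(k)$ operations. The vector $x-\hat x$ is independent of the appended matrix, so it is recovered with probability $1-O(1/k)$. We add it to $\hat x$ in $O(k)$ operations, using the scratch array. ■

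**Proof of Corollary 1.** Under (a)–(c) of Lemma 3, each number that the solver rounds is within $1/3$ of the desired integer. That integer is of one of two kinds.

A position $b\in[B]$ in Lemma 2 is found by binary search in $O(\log B)$ comparisons. This is within the cost of that lemma.

A support index $a_{b,j}$ is found by binary search in the pre-sorted list $M_b$, and this happens at most $k$ times. By Chernoff's bound, all $|M_b|\le2\lambda n/k$ except with probability $Be^{-\lambda/3}\le1/k$. Each such search then costs $O(\log(n/k)+\log\log k)$. This proves the upper bound.

For the lower bound, fix by averaging a matrix, and any random choices of the solver, for which at least half of the $\binom nk$ zero-one signals of weight $k$ are recovered. With at most $T$ comparisons, the solver can output at most $2^T$ different supports. Hence $2^T\ge\frac12\binom nk\ge\frac12(n/k)^k$. ■
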